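# Comparing at the Midpoint: A Short Analysis of Approximately Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximately exact line search, due to Fridovich-Keil and Recht, chooses the step size for gradient descent by comparing function values at geometrically spaced trial steps. Their main theorem bounds its steps and function evaluations on strongly convex objectives with Lipschitz gradients. We give a short, self-contained proof of both bounds. Comparing two trial steps locates their midpoint relative to $1/L$ or $1/m$, so the last two comparisons of a search confine its output to an explicit interval. The left endpoint of that interval gives the convergence rate, and the ratio of its endpoints gives the evaluation count. The proof uses neither the exact line search minimizer nor the Armijo condition, and it improves the constants in both bounds.

## 1. Introduction

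Approximately exact line search [4] enlarges a trial step while the objective improves, and then shrinks it until the objective gets worse. The main result of Fridovich-Keil and Recht [4, Theorem 7] concerns $m$-strongly convex objectives with $L$-Lipschitz gradients. It says that the method converges linearly at a rate independent of the initial step size, and that the cost of each search after the first is logarithmic in $L/m$. We review the existing route to each half of this result before describing a shorter one.

### 1.1. Bounding the number of steps

The proof in [4] uses two reference points: the exact line search step $t_*$, and the step $t_a$ at which the Armijo condition [1]

$$f(x-t\nabla f(x))\le f(x)-\frac t2\|\nabla f(x)\|^2 \tag{1}$$

is an equality. It shows by cases that the accepted step lies in $[\beta^2t_*,t_*]$, where $\beta$ is the shrinking factor. It then splits on whether that step exceeds $t_a$, bounds $t_a$, and bounds $t_*$ by solving a quadratic inequality. The longer paper [5] keeps both reference points and the same rate. It also covers approximate and random directions, which we do not consider.

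Known arguments can shorten parts of this route. Stich, Müller, and Gärtner [9, Lemma 4.2] use convexity to show that a fraction of the exact step earns at least that fraction of the exact decrease. The sharper range $t_*\in[1/L,1/m]$ is recorded, for example, by Bello-Cruz [2, Lemma 3.1]. To use either fact, one must still locate the accepted step relative to $t_*$. Orseau and Hutter [7] also argue by comparison with exact line search, for a different algorithm.

### 1.2. Bounding the number of function evaluations

In [4], each of the two search loops is bounded separately in terms of $t_*$. The bounds are then added with their ceilings omitted, and the resulting per-step inequality can fail (Section 4).

We instead read the cost of a search from the ratio of consecutive accepted steps. This device is due to earlier analyses of adaptive backtracking; see Nesterov [6] and [4, Theorem 22]. It needs a narrow range for the accepted step. The facts in Section 1.1 give the range $[\beta^2/L,1/m]$, which is too wide by a factor of $1/\beta$: it leads to an additive constant of 6 per step, where the theorem has 5.

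### 1.3. Contribution

We prove both halves of the theorem from one elementary inequality for secant slopes (Lemma 5). We claim no novelty for that inequality, and two special cases of it appear in [2, Lemma 3.1]. Our contribution is to apply it directly to the last two comparisons that the algorithm makes. This removes $t_*$ and $t_a$, the case analyses involving them, the quadratic inequality, and the separate loop bounds. It also gives a range of the required width. The final passage from sufficient decrease to linear convergence is the classical one of Polyak [8].

The same inequality handles the companion result on forward-tracking line search [4, Theorem 4], whose evaluation bound needs a correction. We include it for completeness, and the main proof does not depend on it. Its convergence argument is the standard one for Armijo searches, as in [3, 4].

## 2. Algorithms

We restate the two algorithms of [4] compactly, with the same numbering, evaluations, and tests. Both take $x_0$, $T_0>0$, and $\beta\in(0,1)$ as input. They are initialized by evaluating $f(x_0)$ and setting $t_{-1}=T_0$.

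Step $k\ge0$ starts with $t=t_{k-1}$ and with the known value $f_{new}=f(x_k)$. It runs one of the searches below, and then sets $t_k=t$ and $x_{k+1}=x_k-t_k\nabla f(x_k)$. We stop if a gradient vanishes. The searches are built from one operation, which costs one function evaluation:

```
Try(r):  t ← r·t;   f_old ← f_new;   f_new ← f(x_k − t∇f(x_k))
```

**Algorithm 1: Forward-Tracking Line Search (one step)**

```
Try(1/β)
while f_new < f(x_k) − (t/2)‖∇f(x_k)‖²  do  Try(1/β)
while f_new > f(x_k) − (t/2)‖∇f(x_k)‖²  do  Try(β)
```

**Algorithm 2: Approximately Exact Line Search (one step)**

```
Try(1/β)
while f_new < f_old  do  Try(1/β)
Try(β)
while f_new ≤ f_old  do  Try(β)
```

If the first loop of Algorithm 2 runs at all, the evaluation between the loops recomputes the value held in $f_{old}$. Swapping $f_{old}$ and $f_{new}$, as in [5], avoids this evaluation without changing the iterates. We call this *reuse*, and assume it only where stated.

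## 3. Theoretical results

Throughout, $f$ is $m$-strongly convex with $L$-Lipschitz gradient, minimizer $x_*$, and minimum $f_*$. We write $N_k$ for the number of function evaluations made during the first $k\ge1$ steps, including repeats. Initialization costs one more. "Within $K$ steps" means at every integer $k\ge\max(K,0)$. All proofs are in Section 5.

### 3.1. Forward-tracking line search

**Theorem 1** *Algorithm 1 has $f(x_k)-f_*\le\epsilon$ within $\frac{L}{m\beta}\log\frac{L\|x_0-x_*\|^2}{\epsilon}$ steps, and*

$$N_k\le k\left(2+\left\lceil\log_\beta\frac mL\right\rceil\right)+\log_\beta\min\left(\frac{\beta}{mT_0},\,LT_0\right).$$

The statement in [4, Theorem 4] has no ceiling. Section 4 shows that the ceiling cannot be dropped.

### 3.2. Approximately exact line search

Let

$$c=\frac{2\beta^2}{1+\beta},\qquad\text{so that}\qquad\beta^2<c<\beta.$$

**Invariant 2** *Every step size accepted by Algorithm 2 satisfies*

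$$\frac cL\le t_k<\frac{c}{\beta m}.$$

When $m=L$, this interval contains exactly one number of the form $T_0\beta^i$ with $i\in\mathbb Z$, so the invariant determines the step.

**Theorem 3** *For every $k\ge1$, Algorithm 2 satisfies*

$$f(x_k)-f_*\le\left(1-c(2-c)\frac mL\right)^k(f(x_0)-f_*), \tag{2}$$

$$N_k<k\left(5+\log_\beta\frac mL\right)+\log_\beta\min\left(\frac{LT_0}{\beta},\,\frac{\beta}{mT_0}\right). \tag{3}$$

*With reuse, the right side of (3) also covers the initial evaluation of $f(x_0)$.*

Weakening the constants gives the main theorem of [4].

**Corollary 4 ([4, Theorem 7])** *Let $s=\sqrt{1-m/L}$. Algorithm 2 has $f(x_k)-f_*\le\epsilon$ within*

$$\frac{1}{\beta^2(1-s)}\log\left(\frac{L\|x_0-x_*\|^2}{\epsilon}\right)$$

*steps, and its first $k$ steps make fewer than*

$$B_k=k\left(5+\log_\beta\frac{1-s}{1+s}\right)+\log_\beta\min\left(\frac{mT_0}{\beta(1-s)},\,\frac{\beta(1+s)}{mT_0}\right)$$

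*function evaluations. Counting the initial evaluation too, the total is less than $B_k$ with reuse and at most $\lceil B_k\rceil$ without it.*

The accounting in [4] charges for both the initial evaluation and the repeats. Under that convention, rounding $B_k$ up to an integer is unavoidable, as we show next.

## 4. Examples

Two quadratics show why the ceilings in Section 3 are there. The proofs do not use them.

**Algorithm 2.** Take $f(x)=x^2/2$, $x_0=1$, $\beta=1/2$, and $T_0=0.3$. The first search tries $0.6,\ 1.2,\ 2.4,\ 1.2,\ 0.6$. Together with $f(x_0)$ this is six evaluations, whereas $B_1=5+\log_2(5/3)\approx5.74$. The five trials also exceed the per-step bound used in the proof in [4], which here is $4+\log_2(5/3)$.

**Algorithm 1.** Take $f(u,v)=(22u^2+29v^2)/50$ and $\beta=T_0=1/2$, and start where the gradient is $(4,3)$.

- When the gradient is parallel to $(4,\pm3)$, condition (1) reads $t\le625/613$. The search tries $1,2,1$, and the new gradient is parallel to $(1,\mp1)$.
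- When the gradient is parallel to $(1,\pm1)$, condition (1) reads $t\le50/51$. The search tries $2,1,\frac12$, and the new gradient is parallel to $(4,\pm3)$.

Thus $N_k=3k$. Without its ceiling, the bound in Theorem 1 would grow by only $2+\log_2(29/22)<2.4$ per step.

## References

[1] Larry Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16(1):1–3, 1966.

[2] Yunier Bello-Cruz. The method of ellipcenters for strongly convex functions. *arXiv:2604.21132*, 2026.

[3] Curtis Fox, Aaron Mishkin, Sharan Vaswani, and Mark Schmidt. Glocal smoothness: Line search and adaptive step sizes can help in theory too! *arXiv:2506.12648*, 2025.

[4] Sara Fridovich-Keil and Benjamin Recht. Choosing the step size: Intuitive line search algorithms with efficient convergence. 2019.

[5] Sara Fridovich-Keil and Benjamin Recht. Approximately exact line search. *arXiv:2011.04721*, 2020.

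[6] Yurii Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140(1):125–161, 2013.

[7] Laurent Orseau and Marcus Hutter. Line search for convex minimization. *arXiv:2307.16560*, 2023.

[8] Boris T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

[9] Sebastian U. Stich, Christian L. Müller, and Bernd Gärtner. Optimization of convex functions with Random Pursuit. *arXiv:1111.0194*, 2011.

## 5. Appendix

### 5.1. Preliminaries

Our assumptions are that, for all $x$ and $y$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad f(y)\ge f(x)+\nabla f(x)^T(y-x)+\frac m2\|y-x\|^2.$$

We use two standard consequences:

$$f(x)-f_*\le\frac{\|\nabla f(x)\|^2}{2m},\qquad f(x)-f_*\le\nabla f(x)^T(x-x_*)\le L\|x-x_*\|^2. \tag{4}$$

For the first, minimize both sides of the strong convexity inequality over $y$. For the second, take $y=x_*$ and use the Lipschitz bound with $\nabla f(x_*)=0$.

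For a step from a point $x$ with gradient $g\ne0$, define the convex function

$$\phi(t)=\frac{f(x-tg)-f(x)}{\|g\|^2}.$$

**Lemma 5** *For $0\le a<b$,*

$$m\,\frac{a+b}{2}-1\;\le\;\frac{\phi(b)-\phi(a)}{b-a}\;\le\;L\,\frac{a+b}{2}-1.$$

**Proof** Strong convexity (applied in both directions and added) and the Lipschitz bound give

$$m\|x-y\|^2\le(\nabla f(x)-\nabla f(y))^T(x-y)\le L\|x-y\|^2.$$

At $y=x-tg$ with $t>0$, this says $mt\le1+\phi'(t)\le Lt$. Average over $t\in[a,b]$. ∎

### 5.2. Forward-tracking line search

**Proof** [of Theorem 1] The loops compare $\phi(t)/t$ with $-1/2$. By Lemma 5 with $a=0$, it is smaller when $t<1/L$ and larger when $t>1/m$, so both loops end. The accepted step $t_j$ satisfies (1), and either equality holds or $t_j/\beta$ violates (1). Hence $\beta/L<t_j\le1/m$. By (1) and (4), each step multiplies the optimality gap by at most $1-\beta m/L\le e^{-\beta m/L}$. Bounding the initial gap by (4) gives the number of steps.

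Suppose the loops run $p$ and $q$ times in step $j$, so that $t_j=\beta^{q-p-1}t_{j-1}$. If $p\ge1$ then $q\le1$, since one reduction returns to a step satisfying (1). The cost is therefore

$$1+p+q\le2+|q-p-1|=2+|\log_\beta(t_j/t_{j-1})|.$$

For $j\ge1$, the last term is an integer less than $1+\log_\beta(m/L)$, so it is at most $\lceil\log_\beta(m/L)\rceil$. For $j=0$, it is at most $\log_\beta(m/L)+\log_\beta\min(\beta/(mT_0),LT_0)$. Sum over $j<k$. ∎

### 5.3. Approximately exact line search

**Proof** [of Invariant 2] By Lemma 5, $\phi$ is strictly increasing on $[1/m,\infty)$ and strictly decreasing on $[0,1/L]$, so both loops end.

The first loop ends at a trial step $\tau$ with $\phi(\tau)\ge\phi(\beta\tau)$ or $\phi(\tau)\ge\phi(0)$. The latter implies the former by convexity, so the second loop runs at least once. In terms of the accepted step $t$, its last two tests give

$$\phi(t)>\phi(t/\beta),\qquad\phi(t/\beta)\le\phi(t/\beta^2). \tag{5}$$

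The midpoints of these two pairs of steps are $\beta t/c$ and $t/c$. Lemma 5 therefore gives $m\beta t/c<1$ and $Lt/c\ge1$. ∎

**Proof** [of Theorem 3] *Convergence rate.* By convexity and the first inequality in (5), $\phi$ decreases on $[0,t]$. This interval contains $c/L$ by Invariant 2. Using Lemma 5 with $a=0$ and $b=c/L$,

$$\phi(t)\le\phi(c/L)\le-\frac{c(2-c)}{2L}.$$

Since $\|g\|^2\ge2m(f(x)-f_*)$ by (4), each step removes at least a fraction $c(2-c)m/L$ of the optimality gap. This proves (2).

*Function evaluations.* Suppose the loops run $p$ and $q$ times in step $j$. The step costs $2+p+q$ evaluations and accepts $t_j=\beta^{q-p}t_{j-1}$. If $p\ge2$, the last successful test of the first loop was $\phi(\beta\tau)<\phi(\beta^2\tau)$, with $\tau$ as above. That same comparison stops the second loop after one pass. Thus $\min(p,q)\le1$, and

$$2+p+q\;\le\;4+|q-p|\;=\;4+\log_\beta\min\left(\frac{t_{j-1}}{t_j},\frac{t_j}{t_{j-1}}\right). \tag{6}$$

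For $j\ge1$, Invariant 2 shows that the minimum in (6) exceeds $\beta m/L$. For $j=0$, it gives $\beta^2/L<t_0<1/m$, so the minimum exceeds

$$\min\left(mT_0,\frac{\beta^2}{LT_0}\right)=\frac{\beta m}{L}\min\left(\frac{LT_0}{\beta},\frac{\beta}{mT_0}\right).$$

Summing (6) over $j<k$ proves (3).

With reuse, a step costs $1+p+q$ if $p\ge1$ and $2+q$ if $p=0$. The 4 in (6) can then be replaced by 3, and this saving pays for $f(x_0)$. ∎

**Proof** [of Corollary 4] We have $c(2-c)>\beta^2$ and $m/L=(1-s)(1+s)\ge1-s$. Hence (2) and (4) give

$$f(x_k)-f_*\le e^{-k\beta^2(1-s)}L\|x_0-x_*\|^2,$$

which yields the number of steps. Substituting $1-s=m/(L(1+s))$ into $B_k$ shows that it equals the right side of (3) plus $(2k-1)\log_{1/\beta}(1+s)$, a nonnegative term. So $N_k<B_k$, and the claim with reuse follows in the same way. Finally, $N_k$ is an integer, so $N_k+1\le\lceil B_k\rceil$. ∎
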